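# No Dimension Characterises Differentially Private Release of Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A database can be published under differential privacy by releasing an estimate of its kernel mean embedding. We ask whether the feasibility of such a release is governed by a dimension of the kernel, as the release of Boolean queries is governed by the Littlestone dimension. Under approximate differential privacy we prove that it is not. For every $n$ we construct two kernels with exactly the same $n\times n$ Gram matrices. The first can be released from $N$ rows at rate $N^{-1/2}$, with a constant independent of $n$. For the second, no algorithm improves by more than a constant factor on publishing raw rows. The construction shows that no countable family of dimensions of finite character characterises private release of kernel means, or of real-valued queries. Along the way we determine the minimax squared error for the rational quadratic kernel with small exponent $\beta$ on the worst $n$-point domain: over a wide range of database sizes it equals $(1+o(1))(1-(\ln n)^{-\beta})$.

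## 1 Introduction

We study how far a general theory of private database release through kernels can go. In the framework of Balog, Tolstikhin and Schölkopf (2018), the curator of a database with $N$ rows chooses a kernel and publishes weighted synthetic data whose kernel mean embedding (KME) approximates that of the population. They proved consistency for continuous kernels on compact domains, the rate $N^{-1/(D+1+c)}$ for Lipschitz kernels on bounded subsets of $\mathbb R^D$, and the rate $N^{-1/3}$ for kernels with suitable random features. They reached the non-private rate $N^{-1/2}$ for every bounded kernel, provided that a fixed proportion of the rows can be published unchanged.

The rates have since been sharpened for particular kernels (Ding et al., 2026). The natural end point would be a theorem that covers all kernels and tells the curator whether public rows are needed. Such theorems exist in neighbouring settings. Under pure or concentrated differential privacy, packing numbers decide what can be released (Błasiok et al., 2019). Under approximate differential privacy, a class of Boolean queries can be released exactly when its Littlestone dimension is finite (Bousquet et al., 2020; Ghazi et al., 2021). In both cases a large value of the dimension is certified by a configuration of boundedly many data points.

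We show that no theorem of this form holds for KMEs under approximate differential privacy. The reason is visible in a standard kernel, $(1+\|x-y\|^2)^{-\beta}$. When $\beta$ is small, it hardly notices a moderate distortion of distances. On a domain of $n$ points it therefore behaves like the kernel of a hierarchy of clusters, and such kernels turn out to be easy to release. On a large domain in high dimension the necessary distortion is too great, and release becomes impossible. The size at which the change occurs can be made arbitrarily large without changing the number of rows or the target accuracy.

We make three contributions:

1. A proof that no dimension of finite character separates kernels with the best possible private rate from kernels with the worst, and an exact description of the values of $\delta$ for which a characterising dimension exists (Section 3).
2. An algorithm that releases every hierarchical kernel at rate $N^{-1/2}$, with an absolute constant and without compactness or public rows (Section 4).
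3. Upper and lower bounds for the rational quadratic kernel that agree in the leading constant (Sections 4 and 5).

## 2 Background

### 2.1 Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal A(\mathbf x)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathbf x')\in E)+\delta$$
for every event $E$ and all databases $\mathbf x,\mathbf x'$ that differ by replacing one row.

We use the Laplace mechanism, adaptive composition, group privacy and closure under post-processing as presented by Dwork and Roth (2014).

### 2.2 Kernels and Kernel Mean Embeddings

Throughout, a kernel is a positive semidefinite function $k$ on a countable domain $\mathcal X$ with $k(x,x)\le1$. Its feature map into the reproducing kernel Hilbert space (RKHS) is $\phi(x)=k(x,\cdot)$, and the KME of a distribution $P$ is $\mu_P=\mathbb E_P\,\phi(x)$. The empirical KME of $N$ independent rows has mean squared error at most $1/N$.

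We write $k\preceq k'$ if $k'-k$ is positive semidefinite. The *orthogonal sum* $\bigoplus_j k_j$ is the kernel on the disjoint union of the domains that equals $k_j$ on the $j$-th domain and vanishes across domains. Our examples are restrictions of the *rational quadratic kernel*
$$k_\beta(x,y)=(1+\|x-y\|^2)^{-\beta},\qquad \beta>0,$$
to finite subsets of Euclidean space. It is positive semidefinite because it is a mixture of Gaussian kernels.

### 2.3 Random Partitions

Charikar et al. (1998) showed that a finite subset of $\mathbb R^m$ has, for each $\Delta>0$, a random partition into sets of diameter at most $\Delta$ that separates any $x,y$ with probability $O(\sqrt m)\|x-y\|/\Delta$. By Johnson and Lindenstrauss (1984), any $n$ Euclidean points embed in dimension $O(\ln n)$ with distortion $2$. Together these give the following known fact.

**Lemma 2.** Let $\mathcal Y$ consist of at most $n\ge2$ points of a Euclidean space, and let $\Delta>0$. There is a random partition of $\mathcal Y$ into sets of diameter at most $\Delta$ that separates any $x,y$ with probability at most $C\sqrt{\ln n}\,\|x-y\|/\Delta$.

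Here and below $C\ge 1$ is an absolute constant whose value may change between occurrences.

## 3 Framework

### 3.1 Problem Formulation

The kernel and its domain are public. The curator holds $N\ge1$ private rows and $M\ge0$ publishable rows, drawn independently from an unknown $P$. The release $\tilde\mu$ must be $(\varepsilon,\delta)$-differentially private in the private rows, for every value of the publishable ones. The minimax risk is
$$\mathcal R_M(k;N,\varepsilon,\delta)=\inf_{\mathcal A}\ \sup_P\ \mathbb E\|\tilde\mu-\mu_P\|^2 ,$$
and we omit the subscript when $M=0$. Our lower bounds allow $\tilde\mu$ to be any RKHS element. The releases in Section 4 are synthetic databases with non-negative weights summing to one.

One crude release is always available for $\delta\le1$: publish the $M$ publishable rows and $\lfloor N\delta\rfloor$ private rows chosen at random, or output zero if this leaves nothing to publish. It is $(0,\delta)$-differentially private, so every kernel satisfies
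$$\mathcal R_M(k;N,\varepsilon,\delta)\le\frac{3}{1+M+N\delta}.\tag{1}$$
We single out two extreme kinds of kernel.

**Definition 3.** A kernel $k$ is *easy* if there is a constant $C_k$ such that
$$\mathcal R(k;N,\varepsilon,\delta)\le C_k\frac{\ln(1/\delta)}{\varepsilon N}\qquad\text{for all }N,\ \varepsilon\in(0,1],\ \delta\in(0,\tfrac12].$$
It is *hopeless* if
$$\mathcal R_M(k;N,\varepsilon,\delta)\ge\frac1{8(1+M+N\delta)}\qquad\text{for all }N,\ M,\ \varepsilon>0,\ \delta\in[0,1].$$

An easy kernel attains the rate $N^{-1/2}$ for fixed privacy parameters, with no public rows. For a hopeless kernel and $\delta\le1/N$, the private rows improve the risk by at most a constant factor. The fixed proportion of public rows required by Balog et al. (2018, Proposition 6) is then necessary for a uniform $N^{-1/2}$ rate.

### 3.2 Dimensions of Finite Character

Let $\operatorname{Gram}_n(k)$ be the set of all matrices $(k(x_i,x_j))_{i,j\le n}$ with $x_1,\dots,x_n\in\mathcal X$, repetitions allowed. The next definition adapts a notion of Ben-David et al. (2019).

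**Definition 4.** A *dimension* assigns to each kernel a value in $\{0,1,2,\dots,\infty\}$. It has *finite character* if for every integer $r$ there is an $n$ such that $\operatorname{Gram}_n(k)$ determines whether $\dim(k)\ge r$.

Examples are the rank, the packing number of $\phi(\mathcal X)$ at a fixed scale, and the fat-shattering and sequential fat-shattering dimensions of the RKHS unit ball at a fixed scale. We require no monotonicity, continuity or computability, and $n$ may grow arbitrarily fast with $r$. A scale-sensitive dimension gives a countable family of dimensions, one for each scale $1/j$.

### 3.3 Non-Existence of a Characterisation

Our main result says that such quantities cannot even tell the two extremes apart. Proofs of all results are collected in Appendix A.

**Theorem 5.**

(a) There is an easy kernel $k^\circ$ such that, for every $n$, some hopeless kernel $k$ has $\operatorname{Gram}_n(k)=\operatorname{Gram}_n(k^\circ)$.

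(b) Let $\dim_1,\dim_2,\dots$ be dimensions of finite character, each finite on every easy kernel. Then there is a hopeless kernel on which all of them are finite.

The parameter $\delta$ is usually tied to the database size. Fix a sequence $\delta_N\in[0,\frac12]$, and call $k$ *releasable* if $\liminf_N\mathcal R(k;N,1,\delta_N)=0$. A family of dimensions *characterises release* if the releasable kernels are exactly those on which all its members are finite.

**Corollary 6.**

(i) If $N\delta_N$ is unbounded, every kernel is releasable.

(ii) If $\delta_N\le e^{-cN}$ for some $c>0$ and all large $N$, the packing numbers characterise release.

(iii) In every other case, no countable family of dimensions of finite character characterises release.

The first two parts are standard, and show that the range in the third cannot be enlarged. That range contains the usual choices, such as $\delta_N=N^{-2}$ and $\delta_N=e^{-\sqrt N}$.

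The conclusion extends beyond kernels. For a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$, define releasability in the same way, with answers $(a_f)_{f\in\mathcal F}$ and error $\sup_f|a_f-\mathbb E_Pf|$. Define finite character using the collection of restrictions of $\mathcal F$ to $n$-tuples of points.

**Corollary 7.** In case (iii), no countable family of dimensions of finite character characterises the releasable classes of $[-1,1]$-valued functions.

Thus the role of the Littlestone dimension in Boolean query release has no real-valued counterpart.

## 4 Release on Small Domains

Call a symmetric function $h:\mathcal X\times\mathcal X\to[0,1]$ *hierarchical* if $h(x,x)=1$ and
$$h(x,z)\ge\min\{h(x,y),h(y,z)\}\qquad\text{for all }x,y,z.$$
For each level $t\in(0,1)$, the cells $[x]_t=\{y:h(x,y)\ge t\}$ partition $\mathcal X$, and the partitions become finer as $t$ grows. The identity kernel $I$ is hierarchical, and so is any orthogonal sum of hierarchical kernels.

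Enumerate $\mathcal X$, and let $\min B$ denote the first element of a cell $B$. Define $\psi(x)\in L^2((0,1);\ell_2(\mathcal X))$ to be the function $t\mapsto e_{\min[x]_t}$, where the $e_y$ are the standard basis vectors. Then $\langle\psi(x),\psi(y)\rangle=h(x,y)$, so $h$ is a kernel with feature map $\psi$. We write $g_P=\mathbb E_P\,\psi(x)$ for its mean embedding.

The hierarchy may have arbitrarily many distinct levels, so we cannot release a histogram at each of them. In Algorithm 1, every row instead runs a binary search for the level at which its cell stops being well populated.

> **Algorithm 1** Private embedding for a hierarchical kernel
>
> **Input:** rows $x_1,\dots,x_N$, hierarchical kernel $h$, parameters $\varepsilon,\delta$
>
> **Output:** an estimate $\tilde g$ of $g_P$
>
> 1. Put $\varepsilon_l=\varepsilon/(4l^2)$, $\delta_l=2^{-l}\delta$ and $\tau_l=2+(4/\varepsilon_l)\ln(1/\delta_l)$. Set $\tilde g\gets0$ and $q_1,\dots,q_N\gets0$.
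> 2. For $l=1,2,\dots$, as long as $\tau_l<N$, perform lines 3–6.
> 3. Row $i$ votes for the pair $(t,[x_i]_t)$ with $t=q_i+2^{-l}$. Let $c_v$ be the number of votes for $v$.
> 4. Select $S_l=\{v:c_v+\zeta_v>3\tau_l/2\}$, where the $\zeta_v$ are independent with density proportional to $e^{-\varepsilon_l|\zeta|/2}$ on $(-\tau_l/2,\tau_l/2)$.
> 5. For each $v=(t,B)\in S_l$, add $N^{-1}\big(c_v+\operatorname{Lap}(2/\varepsilon_l)\big)\,\psi(\min B)\,\mathbf 1_{(t-2^{-l},t]}$ to $\tilde g$, using fresh noise.
> 6. For each row $i$ whose vote lies in $S_l$, set $q_i\gets q_i+2^{-l}$.
> 7. Return $\tilde g$.

Line 4 selects every pair with at least $2\tau_l$ votes and no pair with at most $\tau_l$ votes. Later rounds receive less privacy budget, but they concern exponentially shorter ranges of levels. As a result, the error does not depend on the depth or width of the hierarchy.

**Proposition 8.** For $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private, and for every $P$,
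$$\mathbb E\|\tilde g-g_P\|^2\le C\,\frac{\ln(1/\delta)}{\varepsilon N}.$$

**Corollary 9.** If $k\preceq bh$ for a hierarchical kernel $h$ and a constant $b$, then $k$ is easy, with $C_k\le Cb$.

Algorithm 2 handles the rational quadratic kernel by first replacing it with a random hierarchical kernel.

> **Algorithm 2** Private synthetic database via a random hierarchy
>
> **Input:** rows in a finite public set $\mathcal Y\subset\mathbb R^D$, parameters $\beta,\varepsilon,\delta$
>
> **Output:** a probability distribution $Q^*$ on $\mathcal Y$
>
> 1. For each $j\in\mathbb Z$, draw a partition $\Pi_j$ from Lemma 2 with $\Delta=2^j$.
> 2. Put $u(x,y)=\inf\{2^j: x,y\text{ share a cell of }\Pi_i\text{ for all }i\ge j\}$ and $h=(1+u^2)^{-\beta}$.
> 3. Obtain $\tilde g$ from Algorithm 1 with kernel $h$.
> 4. For distributions $Q$ on $\mathcal Y$, define $\Lambda(Q)=2\|g_Q-\tilde g\|^2+\sum_{x,y}Q(x)Q(y)(k_\beta-h)(x,y)$.
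> 5. Return a distribution $Q^*$ minimising $\max_Q\{\|\mu_{Q^*}-\mu_Q\|^2-\Lambda(Q)\}$, with KMEs taken for $k_\beta$.

Only line 3 reads the private rows. Lines 4–5 return a centre of the plausible embeddings, which is what gives the sharp leading term in the next bound.

**Theorem 10.** Let $|\mathcal Y|\le n$ with $n\ge16$, and let $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$. Algorithm 2 is $(\varepsilon,\delta)$-differentially private, and for every $P$ on $\mathcal Y$,
$$\mathbb E\|\mu_{Q^*}-\mu_P\|^2\le 1-(C\ln n)^{-\beta}+C\,\frac{\ln(1/\delta)}{\varepsilon N}.$$

## 5 Release on Large Domains

For positive integers $A$ and $d$, let $\mathcal C_{A,d}$ be the cube $\{\pm1/(2\sqrt d)\}^{Ad}$. We put the data in a small cluster inside this cube. An accurate KME would reveal the rough position of the cluster, and in high dimension even that suffices to identify one of the rows.

**Theorem 11.** There is an absolute constant $C_0$, and for each $A,d$ a prior over distributions $P$ on $\mathcal C_{A,d}$, with the following property. Let $\eta\in(0,\frac12]$ and suppose that
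$$d\ge C_0\,\eta^{-2}N^2\big(\varepsilon+\ln(N/\eta)\big),\qquad A\ge C_0\ln(N/\eta).$$
Then for the kernel $k_\beta$, every $(\varepsilon,\delta)$-differentially private algorithm on $N$ rows satisfies
$$\|\tilde\mu-\mu_P\|>(1-\eta)\sqrt{1-(1+A/8)^{-\beta}}-\sqrt{2\beta}$$
with probability at least $1-N\delta-\eta$ over $P$, the rows and the algorithm.

Theorems 10 and 11 meet, including the constant.

**Corollary 12.** Let $n\to\infty$, let $\beta,N,\delta$ depend on $n$, and put $\gamma_n=1-(\ln n)^{-\beta}$. Suppose that
$$\beta\to0,\qquad N\delta\to0,\qquad \ln N=o(\ln\ln n),\qquad \ln(1/\delta)/N=o(\gamma_n).$$
Then, with the supremum taken over subsets of Euclidean spaces of any dimension,
$$\sup_{|\mathcal Y|\le n}\mathcal R(k_\beta|_{\mathcal Y};N,1,\delta)=(1+o(1))\,\gamma_n .$$

For example, take $\beta=s/\ln\ln n$ with fixed $s>0$, and $\delta=N^{-2}$. The risk tends to $1-e^{-s}$ whenever $N\to\infty$ and $N\le(\ln n)^{o(1)}$. Throughout this range, more rows do not help and only the size of the domain matters. Pushing the parameters further gives the example behind Theorem 5.

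**Theorem 13.** For every $n\ge16$ there is a finite Euclidean set $\mathcal X_n$, with a rational quadratic kernel $k^{(n)}$, that has both of the following properties.

(a) For every $\mathcal Y\subseteq\mathcal X_n$ with $|\mathcal Y|\le n$, there is a hierarchical $h$ with $k^{(n)}|_{\mathcal Y}\preceq2h$. Hence $k^{(n)}|_{\mathcal Y}$ is easy with an absolute constant.

(b) There is a prior over distributions on $\mathcal X_n$ such that, whenever $N\le n$ and $\varepsilon\le n$, every $(\varepsilon,\delta)$-differentially private algorithm on $N$ rows has error greater than $1-1/n$ with probability at least $1-N\delta-1/n$.

Releasing the zero function always has error at most $1$. On the whole of $\mathcal X_n$, then, essentially nothing can be released unless the failure event allowed by $\delta$ occurs.

**Remark 14 (Size of the example).** At constant accuracy the cube need not be enormous. Given $\alpha\le1/100$ and $n\ge16$, take $\beta=\alpha/\ln(C\ln n)$. The term $1-(C\ln n)^{-\beta}$ in Theorem 10 is then at most $\alpha$, so every $n$-point subset attains risk $2\alpha$ from $O(\ln(1/\delta)/(\alpha\varepsilon))$ rows. Now apply Theorem 11 with $\eta=\frac14$ and $A\ge8\cdot2^{1/\beta}$. It gives a cube of dimension $N^2\ln^2(2N)(\ln n)^{O(1/\alpha)}$ on which the risk from $N$ rows is at least $1/20$, for $\varepsilon=1$ and $\delta\le1/(4N)$.

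**Remark 15 (Gaussian kernels).** The function
$$\ln(1+\|x-y\|^2)=\int_0^\infty\big(1-e^{-s\|x-y\|^2}\big)e^{-s}\,\frac{ds}s$$
is a squared Hilbert distance. After moving the points of $\mathcal X_n$, the kernel in Theorem 13 is therefore the Gaussian kernel $e^{-\|x-y\|^2}$.

## 6 Related Work

Ding et al. (2026) obtained minimax rates, up to logarithms, for Gaussian, Matérn and several other kernels in fixed dimension. For an arbitrary finite domain, KME release is linear query release with Euclidean error. Nikolov et al. (2013) approximated its optimal error within factors that grow with the size of the domain. Błasiok et al. (2019) removed such factors at constant accuracy under concentrated differential privacy, using packing numbers. They presented this as a step towards the question of Vadhan (2017, Open Problem 5.25), which asks for a characterisation under approximate differential privacy. Theorem 5 shows that, for Euclidean error, no quantity of finite character can replace their packing numbers, even qualitatively.

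For Boolean classes, finite Littlestone dimension characterises private learning (Alon et al., 2022) as well as private release with maximum error, although the quantitative picture is subtle (Stemmer and Tsfadia, 2026). The non-existence of a characterising dimension has been proved for certain non-private problems by Ben-David et al. (2019) and by Lechner and Ben-David (2024). In our setting, every instance has risk at most $1/N$ without privacy, so the obstruction comes from privacy alone.

High-dimensional means are known to be hard to estimate privately (Bun et al., 2014), even with public data (Ullah et al., 2024) or unknown low-dimensional structure (Gaucher et al., 2026). Our contribution is that this hardness can be absent from every sub-domain of a prescribed size.

Several ingredients are borrowed. Lemma 17 is a fingerprinting argument (Tardos, 2008; Bun et al., 2014). More specifically, it is a version for lists of the weak-accuracy lower bound of Peter et al. (2024), whose logistic prior we use. The selection step of Algorithm 1 is the stability-based histogram (Korolova et al., 2009; Bun et al., 2016), and hierarchies have been used for private release in Wasserstein distance (Feldman et al., 2024; Zare Moayedi et al., 2026). The centring step of Algorithm 2 is a weighted form of Jung's theorem. Metrics that are nearly ultrametric on small subsets, but not globally, are familiar from the theory of metric embeddings (Arora et al., 2012).

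## 7 Discussion

Sufficient conditions such as compactness or the availability of random features cannot be refined into a necessary and sufficient condition based on a dimension. However many points at a time a curator inspects, their Gram matrices may fail to reveal whether public rows are unnecessary or indispensable.

Our results do not exclude characterisations that examine the whole domain at once. They are statistical, and we make no claim about the running time of Algorithm 2. Two quantitative questions remain. We have not determined the risk in Corollary 12 when $N$ is a fixed power of $\ln n$. We also do not know how large the easy subsets can be relative to the hard domain. For fixed $N$ and $\alpha$, Remark 14 achieves size $\exp((\ln|\mathcal X|)^{\Omega(\alpha)})$.

## Appendix A: Proofs

### A.1 Algorithm 1 (Hierarchical Kernels): Convergence Rate

Nothing can be selected once $\tau_l\ge N$, so we may regard the loop as running forever. From now on $q_i$ denotes the final level of row $i$. For $t\in(q_i,1)$, put
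$$r_i(t)=\#\{j: q_j<t,\ [x_j]_t=[x_i]_t\}.$$
We first show that few rows are left behind in any one cell.

**Lemma 16.** If $q_i+2^{-l}\le t<1$, then $r_i(t)\le2\tau_l$.

*Proof.* Let $j$ be counted by $r_i(t)$. We claim that rows $i$ and $j$ have the same level after every round. Suppose that their levels agree before a round in which one of them advances. Its new level is below $t$, because both final levels are. The two rows share their cell at that level, so they cast the same vote and both advance. The claim follows by induction.

Row $i$ fails to advance in at least one of the first $l$ rounds, since otherwise $q_i\ge1-2^{-l}$ and $t\ge1$. Let $l'\le l$ be the last such round, and let $t'$ be the level for which it voted then. It advances in rounds $l'+1,\dots,l$, so its level after round $l$ is $t'-2^{-l}$. Hence $t'\le q_i+2^{-l}\le t$.

All rows counted by $r_i(t)$ therefore cast the same vote in round $l'$, and this vote was not selected. Thus $r_i(t)\le2\tau_{l'}\le2\tau_l$. ∎

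*Proof of the error bound in Proposition 8.* Let $\hat g=N^{-1}\sum_i\psi(x_i)$. If row $i$ votes for $(t,B)$, then $\psi(x_i)$ and $\psi(\min B)$ agree on $(0,t]$. Without the Laplace noise, the output would therefore be
$$\bar g=\frac1N\sum_i\psi(x_i)\mathbf 1_{(0,q_i]}.$$
We split the error as
$$\|\tilde g-g_P\|\le\underbrace{\|\tilde g-\bar g\|}_{\text{noise error}}+\underbrace{\|\bar g-\hat g\|}_{\text{truncation error}}+\underbrace{\|\hat g-g_P\|}_{\text{sampling error}}.$$

The sampling error has mean square at most $1/N$. For the truncation error, apply Lemma 16 on each range $2^{-l}\le t-q_i<2^{1-l}$:
$$\|\bar g-\hat g\|^2=\frac1{N^2}\sum_i\int_{q_i}^1r_i(t)\,dt\le\frac2N\sum_{l\ge1}2^{-l}\tau_l\le C\,\frac{\ln(1/\delta)}{\varepsilon N}.$$

The Laplace variables do not affect the sets $S_l$. Given these sets they are independent and centred. In round $l$ each has variance $8/\varepsilon_l^2$ and multiplies a vector of squared norm $2^{-l}/N^2$. Also $|S_l|\le N/\tau_l\le N\varepsilon_l$. Hence
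$$\mathbb E\|\tilde g-\bar g\|^2\le\frac8N\sum_{l\ge1}\frac{2^{-l}}{\varepsilon_l}\le\frac C{\varepsilon N}.$$
The three estimates together give the bound. ∎

### A.2 Algorithm 1 (Hierarchical Kernels): Differential Privacy

*Proof of the privacy claim in Proposition 8.* Given $S_1,\dots,S_{l-1}$, the vote of a row in round $l$ depends on that row alone. Replacing a row thus changes at most two counts, each by one.

Shifting the density of $\zeta_v$ by one changes it by a factor of at most $e^{\varepsilon_l/2}$ on the common support. The rest of the support is an end interval of length one, whose probability is
$$e^{-\varepsilon_l(\tau_l/2-1)/2}\ \mathbb P(0<\zeta_v<1)\le\delta_l/2 .$$
Line 4 is therefore $(\varepsilon_l,\delta_l)$-differentially private. Given $S_l$, the noisy counts in line 5 are $(\varepsilon_l,0)$-differentially private by the Laplace mechanism. The output is a function of the selected sets and noisy counts. Since $\sum_l2\varepsilon_l<\varepsilon$ and $\sum_l\delta_l\le\delta$, composition completes the proof. ∎

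*Proof of Corollary 9.* Run Algorithm 1 for $h$. Among the countably many finitely supported distributions with rational weights, release the first $Q$ for which $\|g_Q-\tilde g\|^2$ is within $1/N$ of its infimum. These distributions approximate $P$ in total variation, so the infimum is at most $\|g_P-\tilde g\|^2$. Using $k\preceq bh$,
$$\|\mu_Q-\mu_P\|^2\le b\|g_Q-g_P\|^2\le b\big(4\|\tilde g-g_P\|^2+2/N\big).$$
Now apply Proposition 8. ∎

### A.3 Algorithm 2 (Random Hierarchy): Accuracy and Differential Privacy

For $0<r\le r'$ we have $(1+r^2)/(1+r'^2)\ge r^2/r'^2$, and so
$$0\le(1+r^2)^{-\beta}-(1+r'^2)^{-\beta}\le1-(r/r')^{2\beta}\le2\beta\ln(r'/r).\tag{2}$$

*Proof of Theorem 10.* The definition of $u$ gives $u(x,x)=0$ and $u(x,z)\le\max\{u(x,y),u(y,z)\}$, so $h$ is hierarchical. It is drawn independently of the data, and privacy follows from Proposition 8 by post-processing.

We first compare $h$ with $k_\beta$. Fix $x\ne y$, and write $r=\|x-y\|$ and $K=C\sqrt{\ln n}$, with the constant of Lemma 2. The diameter bound gives $u(x,y)\ge r$. If $2^j\le s<2^{j+1}$, then
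$$\mathbb P(u(x,y)>s)\le\sum_{i\ge j}\frac{Kr}{2^i}\le\frac{4Kr}{s}.$$
Integrating this tail gives $\mathbb E\ln(u(x,y)/r)\le\ln(4eK)$. By (2) and Jensen's inequality, $k_\beta-h$ has non-negative entries, and
$$\mathbb E\,(k_\beta-h)(x,y)\le1-(4eK)^{-2\beta}\le1-(C\ln n)^{-\beta}.\tag{3}$$

Next let $Q,Q'$ be any two distributions on $\mathcal Y$. Then
$$\begin{aligned}\|\mu_Q-\mu_{Q'}\|^2&=\|g_Q-g_{Q'}\|^2+\sum_{x,y}(Q-Q')(x)\,(Q-Q')(y)\,(k_\beta-h)(x,y)\\&\le\Lambda(Q)+\Lambda(Q').\end{aligned}$$
Here we used $\|g_Q-g_{Q'}\|^2\le2\|g_Q-\tilde g\|^2+2\|g_{Q'}-\tilde g\|^2$ and dropped the cross terms of the sum, which are non-positive.

Let $\lambda$ be a probability measure on the simplex of distributions, with barycentre $\bar Q$. For independent $Q,Q'\sim\lambda$,
$$\mathbb E_\lambda\|\mu_{\bar Q}-\mu_Q\|^2=\tfrac12\,\mathbb E_\lambda\|\mu_Q-\mu_{Q'}\|^2\le\mathbb E_\lambda\Lambda(Q).$$
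The function $\|\mu_{Q^*}-\mu_Q\|^2-\Lambda(Q)$ is continuous on a product of compact simplices and convex in $Q^*$. By the minimax theorem, the optimal value in line 5 is therefore at most zero. Taking $Q=P$ gives $\|\mu_{Q^*}-\mu_P\|^2\le\Lambda(P)$. Finally, Proposition 8 and (3) bound the expectations of the two terms of $\Lambda(P)$. ∎

### A.4 Lower Bound on the Cube

Put $D=Ad$ and identify $\mathcal C_{A,d}$ with $\{\pm1\}^D$. With $H$ the Hamming distance, the kernel becomes $(1+H(x,y)/d)^{-\beta}$.

The prior is as follows. Draw $\theta_1,\dots,\theta_D$ independently and uniformly from $[-A,A]$, and let $P$ have independent coordinates with means $p_j=\tanh\theta_j$. Write
$$\sigma_j=\operatorname{sign}\theta_j,\qquad W=\sum_je^{-2|\theta_j|}.$$
We will use the elementary bounds
$$P(x_j\ne\sigma_j)\le e^{-2|\theta_j|},\qquad1-p_j^2\le4e^{-2|\theta_j|},\qquad\mathbb EW\le d/2,\qquad\operatorname{Var}W\le d/4.\tag{4}$$
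The next lemma says that a private algorithm cannot produce a short list containing a point near $\sigma$.

**Lemma 17.** Under the hypotheses of Theorem 11, let an $(\varepsilon,\delta)$-differentially private algorithm output a set $Z\subseteq\{\pm1\}^D$ with $|Z|\le1/\eta$. Then
$$\mathbb P\big(W>d,\ \text{ or }\ H(z,\sigma)\le D/8\text{ for some }z\in Z\big)\le N\delta+\eta .$$

*Proof.* View the database as an $N\times D$ matrix $(x_{ij})$, and define
$$T_i(z)=\sum_jz_j(x_{ij}-p_j),\qquad V_j=\sum_i(x_{ij}-p_j).$$
Thus $\sum_iT_i(z)=\sum_jz_jV_j$. We show that a point near $\sigma$ makes some $T_i$ large, and then that privacy makes this unlikely.

*Step 1: conditional means.* A column $w\in\{\pm1\}^N$ has likelihood $f_\theta(w)=\prod_ie^{\theta w_i}/(2\cosh\theta)$, whose logarithmic derivative in $\theta$ is $\sum_i(w_i-\tanh\theta)$. If column $j$ equals $w$, the conditional mean of $V_j$ given the database is therefore
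$$\bar V_j=\frac{f_A(w)-f_{-A}(w)}{\int_{-A}^Af_\theta(w)\,d\theta}.\tag{5}$$
For the all-plus column, the numerator is at least $1-(N+1)e^{-2A}\ge\frac12$ and the denominator is at most $2A$. By symmetry, $\bar V_j=\pm v$ on the all-plus and all-minus columns respectively, where $v\ge1/(4A)$.

*Step 2: four unlikely events.* Call column $j$ *clean* if all its entries equal $\sigma_j$.

- Let $E_1$ be the event $W>d$. By (4) and Chebyshev's inequality, $\mathbb P(E_1)\le1/d$.
- Let $E_2$ be the event that more than $D/8$ columns are not clean. The columns are independent, and each fails to be clean with probability at most $\mathbb E\min\{1,Ne^{-2|\theta_j|}\}\le(1+\ln N)/(2A)\le1/16$. Chebyshev's inequality gives $\mathbb P(E_2)\le16/D$.
- Let $E_3$ be the event that the sum of $|\bar V_j|$ over non-constant columns exceeds $d/32$. By (5), this sum has expectation at most
$$\frac D{2A}\sum_{w\text{ non-constant}}\big(f_A(w)+f_{-A}(w)\big)\le dNe^{-2A}.$$
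Markov's inequality gives $\mathbb P(E_3)\le32Ne^{-2A}$.
- Let $E_4$ be the event that $|\sum_jz_j(V_j-\bar V_j)|>d/32$ for some $z\in Z$. Given the database and $Z$, the variables $V_j-\bar V_j$ are independent and centred. Their total conditional variance has expectation at most $\sum_j\mathbb EV_j^2\le4N\,\mathbb EW\le2Nd$. Chebyshev's inequality and a union bound over $Z$ give $\mathbb P(E_4)\le2048N/(\eta d)$.

*Step 3: a nearby point gives a large score.* Suppose that none of these events occurs and that $H(z,\sigma)\le D/8$ for some $z\in Z$. At least $3D/4$ columns are clean and have $z_j=\sigma_j$, and each of them has $z_j\bar V_j=v$. There are at most $D/4$ other constant columns, and each has $z_j\bar V_j\ge-v$. Hence
$$\sum_iT_i(z)\ge\frac{vD}2-\frac d{32}-\frac d{32}\ge\frac d{16}.$$
Some row $i$ therefore has $\max_{z\in Z}T_i(z)\ge s$, where $s=d/(16N)$.

*Step 4: large scores are unlikely.* Fix $i$, and fix $\theta$ with $W\le d$. Let $Z'$ be the output when row $i$ is replaced by the all-plus vector. Given $\theta$, the set $Z'$ is independent of row $i$. For fixed $z$, the score $T_i(z)$ is a sum of independent centred terms bounded by $2$, with total variance at most $4d$ by (4). Bernstein's inequality and a union bound give
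$$\mathbb P\Big(\max_{z\in Z'}T_i(z)\ge s\ \Big|\ \theta\Big)\le\eta^{-1}e^{-s^2/(10d)}=\eta^{-1}e^{-d/(2560N^2)}.$$
Once $\theta$ and the database are fixed, having a score of at least $s$ is a fixed property of the output. We may thus apply Definition 1 and then average over the database, obtaining
$$\mathbb P\Big(\max_{z\in Z}T_i(z)\ge s\ \Big|\ \theta\Big)\le e^\varepsilon\eta^{-1}e^{-d/(2560N^2)}+\delta .$$

Summing over $i$ and adding the bounds of Step 2, the probability in the lemma is at most
$$N\delta+\frac1d+\frac{16}D+32Ne^{-2A}+\frac{2048N}{\eta d}+\frac{Ne^\varepsilon}\eta e^{-d/(2560N^2)} .$$
For a sufficiently large absolute $C_0$, each of the last five terms is at most $\eta/5$. ∎

*Proof of Theorem 11.* Put $\gamma=1-(1+A/8)^{-\beta}$. Given the release $\tilde\mu$, let
$$U=\{x:\|\phi(x)-\tilde\mu\|\le(1-\eta)\sqrt\gamma\}.$$
Choose, by a fixed rule, a maximal subset $Z\subseteq U$ whose pairwise Hamming distances exceed $D/8$. The set $Z$ is differentially private by post-processing.

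Distinct points of $Z$ have kernel value at most $1-\gamma$. If $|Z|=m\ge1$, then
$$(1-\eta)^2\gamma\ge\frac1m\sum_{z\in Z}\|\phi(z)-\tilde\mu\|^2\ge1-\Big\|\frac1m\sum_{z\in Z}\phi(z)\Big\|^2\ge\Big(1-\frac1m\Big)\gamma .$$
It follows that $m\le1/\eta$, so Lemma 17 applies to $Z$.

When $W\le d$, Jensen's inequality, the bound $1-(1+a)^{-\beta}\le\beta a$ and (4) give
$$\|\mu_P-\phi(\sigma)\|^2\le\mathbb E_P\big[2-2k_\beta(x,\sigma)\big]\le\frac{2\beta}d\,\mathbb E_PH(x,\sigma)\le2\beta .$$
If also $\|\tilde\mu-\mu_P\|\le(1-\eta)\sqrt\gamma-\sqrt{2\beta}$, then $\sigma\in U$. By maximality, some $z\in Z$ has $H(z,\sigma)\le D/8$. Lemma 17 therefore bounds the probability of so small an error by $N\delta+\eta$. ∎

### A.5 Exact Risk and the Gap Between Small and Large Domains

*Proof of Corollary 12.* The function $s\mapsto1-e^{-\beta s}$ is increasing, concave and zero at the origin. Multiplying its argument by $1+o(1)$ therefore multiplies its value by $1+o(1)$, uniformly in $\beta$. In particular $1-(C\ln n)^{-\beta}=(1+o(1))\gamma_n$, and Theorem 10 gives the upper bound.

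For the lower bound, fix $\eta$ and take the smallest $d$ allowed by Theorem 11. Then $d=(\ln n)^{o(1)}$. Put $A=\lfloor(\log_2n)/d\rfloor=(\ln n)^{1-o(1)}$, which satisfies the condition on $A$ for large $n$. The cube has at most $n$ points, and $1-(1+A/8)^{-\beta}=(1+o(1))\gamma_n$. Moreover $\beta=o(\gamma_n)$, because $\gamma_n\ge\frac12\min\{1,\beta\ln\ln n\}$. Theorem 11 now gives risk at least $((1-\eta)^3-o(1))\gamma_n$. Let $\eta\to0$. ∎

*Proof of Theorem 13.* Take $\beta=1/(18n^2)$ and $\eta=1/(3n)$. Choose $d$ and $A$ that satisfy the conditions of Theorem 11 for $N=\varepsilon=n$, with $A$ so large that $\sqrt{1-(1+A/8)^{-\beta}}\ge1-\eta$. Let $\mathcal X_n=\mathcal C_{A,d}$. The conditions also hold for smaller $N$ and $\varepsilon$. Since $(1-\eta)^2-\sqrt{2\beta}\ge1-1/n$, part (b) follows.

For part (a), let $u_0(x,y)$ be the minimum, over chains in $\mathcal Y$ from $x$ to $y$, of the length of the longest step. Then $u_0$ is an ultrametric, and
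$$u_0(x,y)\le\|x-y\|\le n\,u_0(x,y).$$
The kernel $h_0=(1+u_0^2)^{-\beta}$ is hierarchical. By (2), every entry of $k_\beta|_{\mathcal Y}-h_0$ has absolute value at most $2\beta\ln n\le1/n$, so this matrix has operator norm at most $1$. Thus $k_\beta|_{\mathcal Y}\preceq h_0+I=2h$, where $h=(h_0+I)/2$. Halving all off-diagonal entries preserves the defining inequality, so $h$ is hierarchical. Corollary 9 gives the last assertion. ∎

### A.6 Non-Existence of a Characterisation

We first pass from the finite examples to hopeless kernels.

**Lemma 18.** An orthogonal sum that has $k^{(n)}$ as a summand for infinitely many $n$ is hopeless.

*Proof.* Fix $N,M,\varepsilon,\delta$ and a private algorithm $\mathcal A$. Put $L=\lceil2(1+M+N\delta)\rceil\ge2$, and pick $L$ summands $k^{(n)}$ with $n\ge\max\{N,\varepsilon,16\}$. Draw $P_1,\dots,P_L$ independently from their priors, and let $P=L^{-1}\sum_jP_j$. Write $\tilde\mu_j$ for the projection of the release onto the RKHS of the $j$-th chosen summand. By orthogonality,
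$$\|\tilde\mu-\mu_P\|^2\ge L^{-2}\sum_j\|L\tilde\mu_j-\mu_{P_j}\|^2 .$$

For fixed $j$, define an algorithm $\mathcal B$ that receives $N$ rows from $P_j$. It draws the other $P_i$ from their priors, and draws $M$ public rows from their uniform mixture. It keeps each input row independently with probability $1/L$, and otherwise replaces it by a draw from that mixture. It then runs $\mathcal A$ and returns $L\tilde\mu_j$.

A changed input row reaches $\mathcal A$ with probability $1/L$, so $\mathcal B$ is $(\varepsilon,\delta/L)$-differentially private. Its run has the law of the original experiment conditioned on no public row coming from $P_j$, an event of probability at least $1-M/L$. Theorem 13(b), applied to $\mathcal B$, gives
$$\mathbb P\Big(\|L\tilde\mu_j-\mu_{P_j}\|>\frac{15}{16}\Big)\ge1-\frac{M+N\delta}L-\frac1{16}\ge\frac7{16}.$$
Since $L\le3(1+M+N\delta)$, the risk is at least
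$$\frac1L\Big(\frac{15}{16}\Big)^2\frac7{16}\ge\frac1{8(1+M+N\delta)}.\qquad∎$$

*Proof of Theorem 5.* Let $k^\circ$ be the orthogonal sum of countably infinitely many copies of each kernel $k^{(n)}|_{\mathcal Y}$, over all $n\ge16$ and all non-empty $\mathcal Y\subseteq\mathcal X_n$ with $|\mathcal Y|\le n$. Its domain is countable. By Theorem 13(a), $k^\circ\preceq2h^\circ$ for a hierarchical $h^\circ$, so $k^\circ$ is easy. A kernel on $m$ points is dominated by $mI$, so by Corollary 9 the sum remains easy after adding finitely many summands with finite domains.

Now let $k'$ be any kernel, possibly absent, and let $k''$ be an orthogonal sum of kernels $k^{(m)}$ with all $m\ge n$. We claim that
$$\operatorname{Gram}_n(k^\circ\oplus k'\oplus k'')=\operatorname{Gram}_n(k^\circ\oplus k').\tag{6}$$
An $n$-tuple meets each summand of $k''$ in a set of at most $n$ points. The kernel $k^\circ$ contains infinitely many copies of that set as summands. Moving these points to a copy that the tuple does not otherwise use leaves the Gram matrix unchanged. This proves one inclusion, and the other is immediate.

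For (a), take $k=k^\circ\oplus\bigoplus_{m\ge\max\{n,16\}}k^{(m)}$, and apply (6) and Lemma 18.

For (b), we define easy kernels $K_0=k^\circ,K_1,K_2,\dots$ inductively, starting from $n_0=16$. Given $K_{j-1}$, the number $r_j=\dim_j(K_{j-1})$ is finite. By finite character, choose $n_j>n_{j-1}$ so large that $\operatorname{Gram}_{n_j}$ determines whether $\dim_j\ge r_j+1$. This is possible because $\operatorname{Gram}_n$ determines $\operatorname{Gram}_m$ for $m\le n$. Put $K_j=K_{j-1}\oplus k^{(n_j)}$.

The kernel $K=k^\circ\oplus\bigoplus_{j\ge1}k^{(n_j)}$ is hopeless by Lemma 18. For every $j$, equation (6) gives $\operatorname{Gram}_{n_j}(K)=\operatorname{Gram}_{n_j}(K_{j-1})$. Hence $\dim_j(K)\le r_j<\infty$. ∎

*Proof of Corollary 6.* Part (i) follows from (1).

For (ii), suppose first that all packing numbers are finite. Round the rows to a finite $\alpha$-net of $\phi(\mathcal X)$ and release their histogram by the Laplace mechanism. The limiting risk is at most $\alpha^2$ for every $\alpha>0$, so $k$ is releasable.

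Conversely, suppose that $y_1,y_2,\dots$ have features at pairwise distance at least $\alpha>0$. Assume $c\le1$, and put $\rho=c/4$. Let $P_j$ give mass $\rho$ to $y_j$ and the remaining mass to $y_1$. The open balls $B_j$ of radius $\rho\alpha/2$ around the $\mu_{P_j}$ are disjoint. With probability at least $\frac12$, a sample from $P_j$ differs from $\mathbf x_0=(y_1,\dots,y_1)$ in at most $cN/2$ rows. For large $N$, group privacy gives
$$\mathbb P_{P_j}(\tilde\mu\in B_j)\le\tfrac12+e^{cN/2}\,\mathbb P(\mathcal A(\mathbf x_0)\in B_j)+Ne^{-cN/2}.$$
The middle term has infimum zero over $j$, since the balls are disjoint. The risk is therefore bounded away from zero for large $N$.

In case (iii), $N\delta_N$ is bounded and $\liminf_N\ln(1/\delta_N)/N=0$. Every easy kernel is then releasable, and no hopeless kernel is. A characterising family would contradict Theorem 5(b). ∎

*Proof of Corollary 7.* Let $\mathcal F_k$ be the RKHS unit ball of $k$. Its restriction to an $n$-tuple with Gram matrix $G$ is $\{G^{1/2}a:\|a\|_2\le1\}$. A dimension of finite character for function classes thus induces one for kernels.

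A release of $\mu_P$ with error $\alpha$ answers every query in $\mathcal F_k$ with error at most $\alpha$. Conversely, given answers with error $\alpha$, choose a distribution $Q$ that fits them to within $1/N$ of the best possible, on a countable dense subset of $\mathcal F_k$. Then $\|\mu_Q-\mu_P\|\le2\alpha+1/N$. Hence $\mathcal F_k$ is releasable exactly when $k$ is, and Corollary 6(iii) applies. ∎
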